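\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\scprd}[1]{\left\langle #1 \right\rangle}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\renewcommand{\Re}{\operatorname{Re}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}
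\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\title{Well-posedness and stability of non-autonomous input-output systems with unbounded nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small \noindent
We study non-autonomous semilinear systems whose nonlinearities act in the state, input and output equations and are defined only on a subspace $Z$ of the state space. We assume that the linear part is classically solvable for dense data, that its free evolution satisfies an $L^q(Z)$-estimate, and that the nonlinearities satisfy a local Lipschitz condition with growth exponent $\theta$. For $q>\max\{2,\theta\}$, the system is well-posed, with solutions and outputs bounded and Lipschitz on bounded sets of data, if and only if its approximate classical solutions obey an a priori bound. As a consequence, scattering passivity with a norm-equivalent storage function that is Lipschitz on bounded sets implies well-posedness and uniform global stability. This extends theorems of Schmid, which concern $Z=X$. Both results fail for $q=2$ and for $q=\theta$. We give applications to port-Hamiltonian systems, a beam with quadratic drag and a nonlinear Schr\"odinger equation.
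\end{abstract}

\section{Introduction}

This paper is concerned with the well-posedness and stability of non-autonomous semilinear input-output systems. We treat systems with distributed control,
\begin{equation} \label{eq:distr}
\begin{gathered}
\dot{x}(t) = \cA(t)x(t) + f(t,x(t)) + \cB(t)u(t)\\
y(t) = \cC(t)x(t) + c(t,x(t)),
\end{gathered}
\end{equation}
and systems with boundary control,
\begin{equation} \label{eq:bdry}
\begin{gathered}
\dot{x}(t) = \cA(t)x(t) + f(t,x(t)) \\
u(t) = \cB(t)x(t) + g(t,x(t)) \quad \text{and} \quad y(t) = \cC(t)x(t) + c(t,x(t)).
\end{gathered}
\end{equation}
The state $x$, the input $u$ and the output $y$ take values in Banach spaces $X$, $U$ and $Y$, and the operators $\cA(t)$, $\cB(t)$, $\cC(t)$ are linear. The nonlinearities $f$, $g$, $c$ may be unbounded: they need only be defined on a Banach space $Z$ that is continuously embedded in $X$. A pointwise power on $X=L^2$ is a typical example.
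\smallskip

Our question is whether an energy inequality for individual solutions makes such a system well-posed for arbitrary initial states in $X$ and inputs in $L^2_{\mathrm{loc}}$. The closest earlier results are Theorems~3.7 and~4.7 of Schmid~\cite{Sc19}. They give well-posedness and uniform global stability for systems that are scattering-passive with a continuously differentiable storage function. There, $X$ is reflexive, the linear part satisfies conditions of Kato type, $g$ and $c$ vanish, and $f$ is Lipschitz on bounded subsets of $\R^+_0\times X$ with $f(t,0)=0$. The other related work known to us deals with
\begin{itemize}
\item linear non-autonomous passive systems~\cite{ScWe10}, \cite{JaLa19}, \cite{Ku19},
\item autonomous semilinear or bilinear systems whose linear part is assumed to have admissibility, well-posedness or analyticity properties~\cite{TuWe14}, \cite{Schw19}, \cite{Mi22}, \cite{HHSW23}, \cite{DGHRT26},
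\item non-autonomous systems whose nonlinearity is Lipschitz on bounded subsets of the state space~\cite{HMWDH25},
\item incrementally passive systems, where the energy inequality holds for differences of solutions and monotone operator theory applies~\cite{SWT}.
\end{itemize}

We assume that the linear part is classically solvable for a dense set of data and that its evolution system $T$ satisfies an estimate of Strichartz type,
\begin{align} \label{eq:strichartz}
\norm{T(\cdot,s)x_s}_{L^q([s,t_0],Z)} \le C_0 \norm{x_s} \qquad (0\le s\le t_0,\ x_s\in X).
\end{align}
This estimate involves neither inputs nor outputs, and it is trivial for $Z=X$. We do not assume that $\cB$ or $\cC$ is admissible. The nonlinearities are measurable in time and satisfy a local Lipschitz condition which lets $\norm{f}$, $\norm{g}^2$ and $\norm{c}^2$ grow like $\norm{x}_Z^{\theta}$ on bounded subsets of $X$. Under these assumptions (Conditions~\ref{c:lin} and~\ref{c:nonlin}) and
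\begin{align} \label{eq:exponents}
q > \max\{2,\theta\},
\end{align}
we prove the following.
\begin{itemize}
\item The system is well-posed, with solutions and outputs bounded and Lipschitz on bounded sets of data, if and only if its approximate classical solutions satisfy an a priori bound (Theorem~\ref{thm:char}). That bound involves neither the norm of $Z$ nor differences of solutions.
\item If the system is scattering-passive with a norm-equivalent storage function that is Lipschitz on bounded sets, then it is well-posed in this sense and uniformly globally stable (Theorem~\ref{thm:passive}).
\end{itemize}
Both results become false for $q=2$ and for $q=\theta$ (Examples~\ref{ex:q=2} and~\ref{ex:critical}).
\smallskip

As in~\cite{Sc19}, generalized solutions are limits of classical ones. Since $f$ may be discontinuous in time, exact classical solutions need not exist, and we allow the approximants a residual that tends to zero in $L^1$. Under the hypotheses of~\cite{Sc19} the two solution concepts agree. In that setting we recover Schmid's theorems without the assumption $f(t,0)=0$, and we improve the continuity of the outputs to Lipschitz continuity. If $\cC(t)$ is relatively bounded with sufficiently regular coefficients, then in that setting we need no regularity of the storage function at all (Corollary~\ref{cor:schmid}).
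\smallskip

For $Z=X$, the observation that a bound on nonlinear solutions yields the admissibility of the linear input map is due to Schmid (Lemma~4.5 of~\cite{Sc19}). For unbounded nonlinearities the argument becomes circular. To obtain admissibility one needs an $L^q(Z)$-bound for controlled solutions, and the usual route to such a bound, the lemma of Christ and Kiselev~\cite{ChKi01}, presupposes admissibility. Our main tool, Lemma~\ref{lm:dyadic}, removes this circularity. Its dyadic decomposition comes from~\cite{ChKi01} and from the $p$-variation arguments of Koch and Tataru~\cite{KoTa05}. What we add is that the unknown norm may also occur in the hypothesis. The subsequent contraction argument is the standard one for subcritical dispersive equations~\cite{Ts87}, \cite{Ca03}, and the necessity proof uses the iteration of Graves~\cite{Gr50}.
\smallskip

Section~\ref{sect:prelim} contains the solution concepts, the basic assumptions and the dyadic lemma. Section~\ref{sect:char} characterizes well-posedness, Section~\ref{sect:passive} treats scattering-passive systems and the two counterexamples, and Section~\ref{sect:appl} gives applications.
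\smallskip

Throughout, $\R^+_0:=[0,\infty)$. The class $\mathcal{K}$ consists of the continuous strictly increasing functions $\R^+_0\to\R^+_0$ that vanish at $0$, and $\mathcal{K}_\infty$ of the unbounded ones among them. The letters $I$, $J$ denote compact subintervals of $\R^+_0$ of positive length $|I|$, $|J|$. We write $\norm{\cdot}_{J,p}$ for the $L^p$-norm over $J$ of scalar functions and of functions with values in $X$, $U$ or $Y$. Norms involving $Z$ are always written out. Measurability means strong measurability.

\section{Some preliminaries} \label{sect:prelim}

\subsection{Solution concepts and well-posedness}

We treat~\eqref{eq:distr} and~\eqref{eq:bdry} together. For $t\in\R^+_0$ let $D(t)$ be a subspace of $X\times U$, let $\cL(t):D(t)\to X$ be linear, and let $\cC(t)$ be a linear $Y$-valued operator defined at least on the first components of $D(t)$. Consider the system
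\begin{equation} \label{eq:sys}
\begin{gathered}
(x(t),v(t))\in D(t), \qquad \dot{x}(t) = \cL(t)(x(t),v(t)) + f(t,x(t)) + h(t), \\
u(t) = v(t) + g(t,x(t)), \qquad y(t) = \cC(t)x(t) + c(t,x(t))
\end{gathered}
\end{equation}
with a residual $h$. For $h=0$ it reduces
\begin{itemize}
\item to~\eqref{eq:distr} if $D(t)=D(\cA(t))\times U$, $\cL(t)(x,v)=\cA(t)x+\cB(t)v$ and $g=0$,
\item to~\eqref{eq:bdry} if $D(t)=\{(x,\cB(t)x): x\in D(\cA(t))\}$ and $\cL(t)(x,v)=\cA(t)x$.
\end{itemize}
The \emph{linear part} of~\eqref{eq:sys} is obtained by setting $f$, $g$, $c$ equal to zero.

We fix a Banach space $Z\hookrightarrow X$ and an exponent $q\in[1,\infty)$, and we equip the spaces
\begin{gather*}
\cD(J) := X\times L^2(J,U)\times L^1(J,X), \\
\cX(J) := C(J,X)\cap L^q(J,Z), \qquad \cS(J) := \cX(J)\times L^2(J,Y)
\end{gather*}
with their sum norms. Let $s=\min J$. A \emph{classical solution} on $J$ with \emph{datum} $d=(x_s,u,h)\in\cD(J)$ is a pair $(x,y)\in\cS(J)$ such that $x\in C^1(J,X)$, $x(s)=x_s$, and~\eqref{eq:sys} holds almost everywhere with $v:=u-g(\cdot,x)$. A \emph{generalized solution} with datum $d$ is a limit in $\cS(J)$ of classical solutions whose data converge to $d$ in $\cD(J)$. Restricting a solution of either kind to a subinterval gives a solution of the same kind.

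The classical and generalized solutions of the linear part are called \emph{trajectories} and \emph{generalized trajectories}. We write their data as $(x_s,v,k)$. Generalized trajectories, paired with their data, form a closed subspace of $\cS(J)\times\cD(J)$.

The system is \emph{well-posed} if, on every $J$, every datum $(x_s,u,0)$ has exactly one generalized solution and the solution map $(x_s,u)\mapsto(x,y)\in\cS(J)$ is continuous. It is \emph{Lipschitz well-posed} if, in addition, for every $R>0$ this map is bounded and Lipschitz on the ball $\norm{x_s}+\norm{u}_{J,2}\le R$, uniformly in $J\subset[0,R]$. For a well-posed system and $u\in L^2_{\mathrm{loc}}$, the solutions on the intervals $[s,t]$ fit together to a solution on $[s,\infty)$.

\subsection{Stability}

We call a well-posed system \emph{uniformly globally stable} if there are $\sigma,\gamma\in\mathcal{K}$ such that
\begin{align} \label{eq:UGS}
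\norm{x(t)} \le \sigma(\norm{x_s}) + \gamma(\norm{u}_{[s,t],2})
\end{align}
for every generalized solution on an interval $[s,t]$ with datum $(x_s,u,0)$.

\subsection{The linear part and the nonlinearities}

Our assumption on the linear part concerns only its solvability and its free evolution. By an \emph{evolution system} we mean a strongly continuous family $T(t,s)\in L(X)$, $0\le s\le t$, with $T(s,s)=\mathrm{id}$ and $T(t,r)T(r,s)=T(t,s)$.

\begin{cond} \label{c:lin}
There is an evolution system $T$ such that
\begin{itemize}
\item[(i)] for every $J=[s,t]$ and all $x_s$ in a dense subset of $X$, the function $T(\cdot,s)x_s$ is the state of a trajectory on $J$ with datum $(x_s,0,0)$,
\item[(ii)] for every $J$, the data of the trajectories on $J$ are dense in $\cD(J)$,
\item[(iii)] for every $t_0>0$, the estimate~\eqref{eq:strichartz} holds with some $C_0>0$.
\end{itemize}
\end{cond}

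Since $Z\hookrightarrow X$, it suffices to verify~\eqref{eq:strichartz} for a dense set of initial states.

\begin{cond} \label{c:nonlin}
The maps $f$, $g$, $c$ from $\R^+_0\times Z$ to $X$, $U$, $Y$ are measurable in $t$, and $\theta\ge1$. For every $\rho>0$ there are $\ell_\rho\in L^1(0,\rho)$ and $L_\rho\ge0$ such that each pair $(\phi,r)\in\{(f,1),(g,2),(c,2)\}$ satisfies $\norm{\phi(t,0)}^r\le\ell_\rho(t)$ and
\begin{align*}
\norm{\phi(t,x)-\phi(t,x')} \le \big(\ell_\rho(t)^{1/r}+L_\rho N^{\theta/r}\big)\norm{x-x'} + L_\rho N^{\theta/r-1}\norm{x-x'}_Z
\end{align*}
for almost every $t\in[0,\rho]$ and all $x,x'\in Z$ with $\norm{x},\norm{x'}\le\rho$. Here $N:=1+\norm{x}_Z+\norm{x'}_Z$.
\end{cond}

This condition is preserved when $\theta$ is increased. Whenever~\eqref{eq:exponents} holds, we therefore assume $2\le\theta<q$. We then put $\kappa:=1/\theta-1/q>0$ and
\begin{align*}
F(x) := \big(0,-g(\cdot,x),f(\cdot,x)\big), \qquad G(x) := c(\cdot,x) \qquad (x\in\cX(J)).
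\end{align*}

\begin{lm} \label{lm:nemytskii}
Suppose Condition~\ref{c:nonlin} and~\eqref{eq:exponents} hold. Then $F$ maps $\cX(J)$ to $\cD(J)$ and $G$ maps $\cX(J)$ to $L^2(J,Y)$. For every $\rho>0$ the following holds uniformly in $J\subset[0,\rho]$.
\begin{itemize}
\item[(i)] For every $\eps>0$ there is an $\eta>0$ such that $\norm{F(x)}+\norm{G(x)}\le\eps$ whenever $\norm{x}_{J,\infty}\le\rho$, $|J|\le\eta$ and $|J|^\kappa\norm{x}_{L^q(J,Z)}\le\eta$.
\item[(ii)] There is an increasing function $\omega_\rho$ with $\omega_\rho(0+)=0$ such that, for $x,x'$ in the closed ball of radius $\rho$ in $\cX(J)$,
\begin{gather*}
\norm{F(x)}+\norm{G(x)}\le\omega_\rho(|J|),\\
\norm{F(x)-F(x')}+\norm{G(x)-G(x')}\le\omega_\rho(|J|)\norm{x-x'}_{\cX(J)}.
\end{gather*}
\end{itemize}
\end{lm}

\begin{proof}
The functions $\phi(\cdot,x)$ are measurable because $\phi(t,\cdot)$ is continuous on $Z$ for almost every $t$. Let $\norm{x}_{J,\infty},\norm{x'}_{J,\infty}\le\rho$. By H\"older's inequality, the $L^\theta$-norm of $N$ is at most
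\[
a := |J|^{1/\theta}+|J|^\kappa\big(\norm{x}_{L^q(J,Z)}+\norm{x'}_{L^q(J,Z)}\big).
\]
Since $\theta\ge r$, the same inequality gives
\begin{align*}
\norm{\phi(\cdot,x)-\phi(\cdot,x')}_{J,r} &\le \big(\norm{\ell_\rho}_{J,1}^{1/r}+L_\rho a^{\theta/r}\big)\norm{x-x'}_{J,\infty}\\
&\quad + L_\rho a^{\theta/r-1}|J|^\kappa\norm{x-x'}_{L^q(J,Z)}.
\end{align*}
Moreover, $\norm{\phi(\cdot,0)}_{J,r}^r\le\norm{\ell_\rho}_{J,1}$, which tends to $0$ uniformly as $|J|\to0$. All assertions follow from these estimates, taking $x'=0$ for the bounds on $F(x)$ and $G(x)$.
\end{proof}

Under the assumptions of the lemma, the definitions show that
\begin{equation} \label{eq:corresp}
\begin{gathered}
(x,y) \text{ is a classical solution with datum } d \\
\Longleftrightarrow \quad (x,y-G(x)) \text{ is a trajectory with datum } d+F(x).
\end{gathered}
\end{equation}
As $F$ and $G$ are continuous, the same equivalence links generalized solutions and generalized trajectories.

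\subsection{Comparison with the evolution without control}

The next lemma bounds the $L^q(Z)$-norm of a function by its increments relative to $T$. For $b=0$ it is a form of the arguments of~\cite{ChKi01}, \cite{KoTa05}.

\begin{lm} \label{lm:dyadic}
Let $q>2$ and $\kappa>0$, and let $T$ be an evolution system satisfying~\eqref{eq:strichartz}. There are $b_0,C_*>0$, depending only on $q$, $\kappa$, $C_0$, with the following property. Let $J\subset[0,t_0]$, $s_0:=\min J$ and $x\in\cX(J)$. Suppose that
\begin{align} \label{eq:increments}
\norm{x(t)-T(t,s)x(s)} \le \mu(I)^{1/2} + b\,|I|^\kappa\norm{x-T(\cdot,s)x(s)}_{L^q(I,Z)}
\end{align}
for all $I=[s,t]\subset J$, where $\mu$ is a finite absolutely continuous measure on $J$ and $0\le b|J|^\kappa\le b_0$. Then
\[
\norm{x-T(\cdot,s_0)x(s_0)}_{L^q(J,Z)} \le C_*\,\mu(J)^{1/2}.
\]
\end{lm}

\begin{proof}
We may assume $\mu(J)>0$, since we can add an arbitrarily small multiple of Lebesgue measure to $\mu$. For $j\ge0$ let $\mathcal{P}_j$ be the partition of $J$ into $2^j$ intervals of equal mass for the measure $\mu/\mu(J)+|\cdot|/|J|$. Each interval of $\mathcal{P}_j$ splits into two intervals of $\mathcal{P}_{j+1}$, and
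\[
\mu(I)\le2^{1-j}\mu(J), \qquad |I|\le2^{1-j}|J| \qquad (I\in\mathcal{P}_j).
\]
Define $x_j:=T(\cdot,s)x(s)$ on $[s,t)$ for $[s,t]\in\mathcal{P}_j$, and put $e_j:=\norm{x-x_j}_{L^q(J,Z)}<\infty$. We have to estimate $e_0$.
\smallskip

We first compare consecutive approximations. If $[s,t]\in\mathcal{P}_j$ is split at $m$, then $x_{j+1}-x_j$ vanishes on $[s,m)$ and equals $T(\cdot,m)\big(x(m)-T(m,s)x(s)\big)$ on $[m,t)$. We apply~\eqref{eq:strichartz} on $[m,t]$ and~\eqref{eq:increments} on $[s,m]$, and take the $\ell^q$-norm over the $2^j$ intervals. This gives
\begin{gather}
\norm{x_{j+1}-x_j}_{L^q(J,Z)} \le a_j+\eps_j e_j, \label{eq:consecutive}\\
a_j := C_0\,2^{-j(1/2-1/q)}\mu(J)^{1/2}, \qquad \eps_j := C_0b_0\,2^{-j\kappa}. \notag
\end{gather}
Both sequences are summable. We choose $b_0$ such that $\sum_j\eps_j=1/2$.
\smallskip

We next show that $e_j\to0$. By~\eqref{eq:consecutive} we have $e_{j+1}\le(1+\eps_j)e_j+a_j$, and hence $e^*:=\sup_je_j<\infty$. So~\eqref{eq:consecutive} shows that $(x_j)$ converges in $L^q(J,Z)$. The limit is $x$, because $Z\hookrightarrow X$ and, by~\eqref{eq:increments},
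\[
\norm{x-x_j}_{J,\infty} \le \big(2^{1-j}\mu(J)\big)^{1/2}+b_0\,2^{(1-j)\kappa}e^* \longrightarrow 0.
\]

Finally, we can now sum~\eqref{eq:consecutive} from $j$ to infinity and obtain $e_j\le\sum_ia_i+e^*/2$ for every $j$. Since $e^*$ is finite, it follows that $e_0\le e^*\le2\sum_ia_i$.
\end{proof}

\section{Semilinear systems with unbounded nonlinearities} \label{sect:char}

In this section we characterize Lipschitz well-posedness. Conditions~\ref{c:lin} and~\ref{c:nonlin} and the inequality~\eqref{eq:exponents} are assumed throughout the section.

\subsection{Classical solutions and outputs}

We start from an a priori bound for classical solutions with a small residual.

\begin{cond} \label{c:bound}
For every $R>0$ there are $\eps_R,C_R>0$ such that every classical solution on an interval $J\subset[0,R]$ with $\norm{x_s}+\norm{u}_{J,2}\le R$ and $\norm{h}_{J,1}\le\eps_R$ satisfies
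\[
\norm{x}_{J,\infty}+\norm{y}_{J,2}\le C_R.
\]
\end{cond}

We say that the \emph{linear estimate} holds if for every $t_0>0$ there is a $C_1$ such that
\begin{align} \label{eq:LE}
\norm{(x,y)}_{\cS(J)} \le C_1\norm{d}_{\cD(J)}
\end{align}
for every trajectory $(x,y)$ with datum $d$ on an interval $J\subset[0,t_0]$. It is enough to prove this for $|J|\le\delta$ with some $\delta=\delta(t_0)>0$. Indeed, any $J\subset[0,t_0]$ splits into at most $t_0/\delta+1$ such intervals, and the estimate on each of them bounds the initial state for the next.

\begin{lm} \label{lm:LE}
Condition~\ref{c:bound} implies the linear estimate.
\end{lm}

\begin{proof}
Fix $t_0$ and put $R:=\max\{1,t_0\}$, $\rho:=R+C_R+1$ and $\eps:=\min\{1,\eps_R\}/2$. Choose $\eta\in(0,\eps]$ according to Lemma~\ref{lm:nemytskii}(i) and put $K:=\rho/\eta$.
\smallskip

We first show that every trajectory on an interval $I\subset[0,t_0]$ with $|I|\le\eta$ satisfies
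\begin{align} \label{eq:weakLE}
\norm{x}_{I,\infty}+\norm{y}_{I,2} \le K\big(\norm{d}+|I|^\kappa\norm{x}_{L^q(I,Z)}\big).
\end{align}
If this fails, we rescale the trajectory so that the left-hand side equals $\rho$. The bracket is then smaller than $\eta$, so that $\norm{F(x)}+\norm{G(x)}\le\eps$. By~\eqref{eq:corresp}, $(x,y+G(x))$ is a classical solution whose datum $d-F(x)$ has norm at most $2\eps$. Condition~\ref{c:bound} gives $\rho\le C_R+\eps$, a contradiction.
\smallskip

We now remove the last term in~\eqref{eq:weakLE}. Let $(x,y)$ be a trajectory with datum $d=(x_{s_0},v,k)$ on $J\subset[0,t_0]$, where $|J|\le\eta$ and $K|J|^\kappa\le b_0$. Given $I=[s,t]\subset J$, choose $a_n\to x(s)$ in the dense set of Condition~\ref{c:lin}(i). We apply~\eqref{eq:weakLE} to the trajectories with states $x-T(\cdot,s)a_n$ on $I$ and pass to the limit by~\eqref{eq:strichartz}. This yields
\[
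\norm{x(t)-T(t,s)x(s)} \le K\big(\norm{v}_{I,2}+\norm{k}_{I,1}\big)+K|I|^\kappa\norm{x-T(\cdot,s)x(s)}_{L^q(I,Z)}.
\]
Thus~\eqref{eq:increments} holds with $b=K$ and
\[
\mu(I) := 2K^2\int_I\big(\norm{v(\tau)}^2+\norm{k}_{J,1}\norm{k(\tau)}\big)\d\tau.
\]
Since $\mu(J)\le2K^2\norm{d}^2$, Lemma~\ref{lm:dyadic} gives $\norm{x}_{L^q(J,Z)}\le(C_0+\sqrt2KC_*)\norm{d}$. Together with~\eqref{eq:weakLE}, this proves~\eqref{eq:LE} on short intervals.
\end{proof}

\subsection{Well-posedness: generalized solutions and outputs}

The linear estimate leads to a local theory for the semilinear system.

\begin{lm} \label{lm:local}
Suppose the linear estimate holds.
\begin{itemize}
\item[(i)] Two generalized solutions on adjacent intervals whose states agree at the common endpoint form a generalized solution on the union.
\item[(ii)] For every $R>0$ there are $\delta,C>0$ such that, for $J\subset[0,R]$ with $|J|\le\delta$, every datum of norm at most $R$ has a generalized solution of norm at most $C$.
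\item[(iii)] For every $\rho>0$ there is a $\Lambda_\rho>0$ such that any two generalized solutions on $J\subset[0,\rho]$ with data $d,d'$ and with $\norm{x}_{\cX(J)},\norm{x'}_{\cX(J)}\le\rho$ satisfy
\[
\norm{(x,y)-(x',y')}_{\cS(J)}\le\Lambda_\rho\norm{d-d'}.
\]
\end{itemize}
\end{lm}

\begin{proof}
By~\eqref{eq:LE} and Condition~\ref{c:lin}(ii), every $d\in\cD(J)$ has exactly one generalized trajectory $S_Jd$, and $\norm{S_J}\le C_1$ for $J\subset[0,t_0]$. By~\eqref{eq:corresp}, the generalized solutions with datum $d$ are the solutions of
\begin{align} \label{eq:fixed}
(x,y) = S_J\big(d+F(x)\big)+(0,G(x)).
\end{align}
Restrictions of generalized trajectories are generalized trajectories. So, by uniqueness, $S_Jd$ can be computed successively on adjacent subintervals. This proves~(i).

For~(ii), take $t_0=R$ and $\rho:=R+C_1(R+1)$. Choose $\delta$ with $\omega_\rho(\delta)\le1$ and $C_1\omega_\rho(\delta)\le1/2$. By Lemma~\ref{lm:nemytskii}(ii), the state component of the right-hand side of~\eqref{eq:fixed} is a contraction of the closed ball of radius $\rho$ in $\cX(J)$. Its fixed point gives a generalized solution of norm at most $\rho+1$.

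For~(iii), take $t_0=\rho$. If $(C_1+1)\omega_\rho(|J|)\le1/2$, then~\eqref{eq:fixed} gives the assertion with the constant $2C_1$. Any $J\subset[0,\rho]$ splits into a bounded number of such intervals, and we iterate.
\end{proof}

Our second criterion refers to solutions without residual.

\begin{cond} \label{c:exact}
\begin{itemize}
\item[(i)] For every $R>0$ there is a $C_R'$ with the following property. If $J\subset[0,R]$, then every datum $(x_s,u,0)$ of norm at most $R$ is a limit of data $(x_{sn},u_n,0)$ that have generalized solutions of norm at most $C_R'$ in $\cS(J)$.
\item[(ii)] The linear part is closable, that is, on every interval the only generalized trajectory with datum $0$ is $0$.
\end{itemize}
\end{cond}

\begin{lm} \label{lm:onto}
Suppose Condition~\ref{c:exact}(i) holds. For every $t_0>0$ there are $\delta,C_2>0$ such that, for $J\subset[0,t_0]$ with $|J|\le\delta$, every $d\in\cD(J)$ has a generalized trajectory of norm at most $C_2\norm{d}$.
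\end{lm}

\begin{proof}
Put $R:=\max\{1,t_0\}$, $\rho:=R+C_R'$, $K:=\rho+1$ and $\eta:=1/10$, and choose $\delta$ with $\omega_\rho(\delta)\le\eta/2$. By Condition~\ref{c:exact}(i), \eqref{eq:corresp} and scaling, the following is true on every subinterval of $[0,t_0]$ of length at most $\delta$:
\begin{itemize}
\item[$(*)$] for every $d=(x_s,v,0)$ there is a generalized trajectory of norm at most $K\norm{d}$ whose datum lies within $\eta\norm{d}$ of $d$.
\end{itemize}

Let $J=[s,t]$ be such an interval. We next treat the datum $(0,0,\mathbf{1}_Ia)$, where $I\subset J$ and $a\in X$ is a unit vector. For an interior point $r$ of $I$, apply $(*)$ to $(a,0,0)$ on $[r,t]$. Call the resulting generalized trajectory $(x_r,y_r)$ and its datum $(a_r,v_r,k_r)$. For all sufficiently small $\tau>0$ we have $[r,r+\tau]\subset I$ and $\norm{x_r-a}\le2\eta$ on $[r,r+\tau]$. Let $\chi:=\min\{(\cdot-r)^+,\tau\}$. Then $(\chi x_r,\chi y_r)$, extended by zero, is a generalized trajectory on $J$ with datum
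\[
(0,\ \chi v_r,\ \chi k_r+\dot\chi x_r).
\]
Indeed, this follows from the product rule for trajectories and for $C^1$-functions $\chi$ that vanish near $[s,r]$, and it persists under limits of trajectories and $W^{1,1}$-limits of $\chi$. This generalized trajectory has norm at most $K\tau$, and its datum lies within $3\eta\tau$ of $(0,0,\mathbf{1}_{[r,r+\tau]}a)$.

By Vitali's covering theorem, finitely many disjoint intervals $[r,r+\tau]$ of this kind cover $I$ up to a set of measure at most $\eta|I|$. Summing over them, we get a generalized trajectory of norm at most $K|I|$ whose datum lies within $4\eta|I|$ of $(0,0,\mathbf{1}_Ia)$.

Now let $d=(x_s,v,k)$ be arbitrary. Approximate $k$ within $\eta\norm{k}_{J,1}$ by a step function of no larger norm, and use $(*)$ for $(x_s,v,0)$. We obtain a generalized trajectory of norm at most $K\norm{d}$ whose datum lies within $5\eta\norm{d}=\norm{d}/2$ of $d$. Repeating the construction with the remaining error and summing the resulting geometric series proves the lemma with $C_2=2K$.
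\end{proof}

We can now prove the characterization.

\begin{thm} \label{thm:char}
Suppose Conditions~\ref{c:lin} and~\ref{c:nonlin} hold with $q>\max\{2,\theta\}$. Then the following are equivalent:
\begin{itemize}
\item[(a)] the system~\eqref{eq:sys} is Lipschitz well-posed,
\item[(b)] Condition~\ref{c:bound} holds,
\item[(c)] Condition~\ref{c:exact} holds.
\end{itemize}
In this case the linear part satisfies~\eqref{eq:LE}.
\end{thm}

\begin{proof}
(b) $\Rightarrow$ (a). By Lemma~\ref{lm:LE}, the linear estimate holds and Lemma~\ref{lm:local} applies. Let $J=[s,t]\subset[0,R]$ and $\norm{x_s}+\norm{u}_{J,2}\le R$. Passing to the limit in Condition~\ref{c:bound}, we see that a generalized solution on $[s,r]\subset J$ with datum $(x_s,u,0)$ satisfies $\norm{x(r)}\le C_{R+1}$. By Lemma~\ref{lm:local}(i) and~(ii), the latter with $R+C_{R+1}$ in place of $R$, it can be continued by a step whose length depends only on $R$. After a bounded number of steps we have a generalized solution on $J$, with a bound in $\cS(J)$ that depends only on $R$. Uniqueness and the Lipschitz estimate follow from Lemma~\ref{lm:local}(iii).
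\smallskip

(a) $\Rightarrow$ (c). Condition~\ref{c:exact}(i) is immediate, so Lemma~\ref{lm:onto} applies. Suppose there is a generalized trajectory $e\ne0$ with datum $0$ on some $J\subset[0,t_0]$. Let $C$ bound the generalized solutions with datum $0$ on all subintervals of $[0,t_0]$, and put $\rho:=t_0+C+2$. We subdivide $J$ and pass to the first piece on which $e$ does not vanish. After rescaling, we may thus assume that
\[
\norm{e}=1, \qquad |J|\le\delta, \qquad C_2\,\omega_\rho(|J|)\le1/3.
\]
Let $(x,y)$ be the generalized solution on $J$ with datum $0$. Put $z_0:=(x,y-G(x))$ and $z_1:=z_0+e$, and write $\xi_n$ for the state component of $z_n$. Both $z_0$ and $z_1$ are generalized trajectories with datum $F(\xi_0)$. By Lemmas~\ref{lm:onto} and~\ref{lm:nemytskii}(ii), we can choose $z_{n+1}$ recursively such that $z_{n+1}-z_n$ is a generalized trajectory with datum $F(\xi_n)-F(\xi_{n-1})$ and norm at most $3^{-n}$. All $\xi_n$ stay in the ball of radius $\rho$, since $\norm{z_n-z_0}\le3/2$.

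The limit $z$ of $(z_n)$, with state $\xi$, is a generalized trajectory with datum $F(\xi)$, and $\norm{z-z_0}\ge1/2$. By~\eqref{eq:corresp}, it gives a second generalized solution with datum $0$. This contradicts~(a).
\smallskip

(c) $\Rightarrow$ (b). By closability, a trajectory on a short interval coincides with the generalized trajectory that Lemma~\ref{lm:onto} provides for its datum. Hence the linear estimate holds. Given $R$, put $\rho:=R+C_R'+2$ and $\eps_R:=1/(2\Lambda_\rho)$. Let $(x,y)$ be a classical solution on $J=[s,t]$ as in Condition~\ref{c:bound}. Choose a generalized solution $(x',y')$ of norm at most $C_R'$ whose datum lies within $\eps_R$ of $(x_s,u,0)$.

The function $r\mapsto\norm{x}_{\cX([s,r])}$ is continuous and tends to $\norm{x_s}<\rho$ as $r\downarrow s$. If it reached $\rho$, then Lemma~\ref{lm:local}(iii) would give $\rho\le C_R'+1$, which is false. So that lemma applies on all of $J$ and yields $\norm{(x,y)}_{\cS(J)}\le C_R'+1$.
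\end{proof}

\section{Scattering-passive semilinear systems} \label{sect:passive}

\subsection{Well-posedness and stability}

We formulate passivity as an inequality on $D(t)$, so that it can be checked without solving the system.

\begin{cond} \label{c:passive}
There is a function $V:\R^+_0\times X\to\R^+_0$, Lipschitz on bounded sets, with the following properties.
\begin{itemize}
\item[(i)] There are $\alpha,\beta>0$ such that, for almost every $t$ and all $(x,v)\in D(t)$ with $x\in Z$,
\begin{multline} \label{eq:dini}
\liminf_{\delta\downarrow0}\frac{V\big(t+\delta,\,x+\delta(\cL(t)(x,v)+f(t,x))\big)-V(t,x)}{\delta}\\
\le \alpha\norm{v+g(t,x)}^2-\beta\norm{\cC(t)x+c(t,x)}^2.
\end{multline}
\item[(ii)] $V$ is norm-equivalent: there are $\ul\psi,\ol\psi\in\mathcal{K}_\infty$ with
\begin{align} \label{eq:equiv}
\ul\psi(\norm{x})\le V(t,x)\le\ol\psi(\norm{x}) \qquad (t\in\R^+_0,\ x\in X).
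\end{align}
\end{itemize}
\end{cond}

\begin{thm} \label{thm:passive}
Suppose Conditions~\ref{c:lin}, \ref{c:nonlin} and~\ref{c:passive} hold with $q>\max\{2,\theta\}$. Then the system~\eqref{eq:sys} is Lipschitz well-posed and uniformly globally stable. Every generalized solution on $[s,t]$ with datum $(x_s,u,0)$ satisfies
\begin{align} \label{eq:diss}
V(t,x(t))+\beta\norm{y}_{[s,t],2}^2 \le V(s,x_s)+\alpha\norm{u}_{[s,t],2}^2.
\end{align}
\end{thm}

\begin{proof}
Let $K_\rho>0$ be a Lipschitz constant of $V$ on the set where $t,\norm{x}\le\rho+1$. Consider a classical solution on $[s,t]\subset[0,\rho]$ whose state is bounded by $\rho$. The function $V(\cdot,x(\cdot))$ is Lipschitz. By~\eqref{eq:dini}, its derivative is almost everywhere at most $\alpha\norm{u}^2-\beta\norm{y}^2+K_\rho\norm{h}$. Hence
\begin{align} \label{eq:diss-h}
V(t,x(t))+\beta\norm{y}_{[s,t],2}^2 \le V(s,x_s)+\alpha\norm{u}_{[s,t],2}^2+K_\rho\norm{h}_{[s,t],1}.
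\end{align}
Given $R$, put $m:=\ol\psi(R)+\alpha R^2+1$, choose $\rho>R$ with $\ul\psi(\rho)>m$, and put $\eps_R:=1/K_\rho$. The state of a classical solution as in Condition~\ref{c:bound} cannot reach the norm $\rho$, since~\eqref{eq:diss-h} would give $\ul\psi(\rho)\le m$ at the first such time. Thus $\norm{x}_{J,\infty}\le\rho$ and $\beta\norm{y}_{J,2}^2\le m$. So Condition~\ref{c:bound} holds, and Theorem~\ref{thm:char} gives Lipschitz well-posedness.

Passing to the limit in~\eqref{eq:diss-h}, we obtain~\eqref{eq:diss}. As in Lemma~3.4 of~\cite{Sc19}, this and~\eqref{eq:equiv} imply~\eqref{eq:UGS} with $\sigma(r):=\ul\psi^{-1}(2\ol\psi(r))$ and $\gamma(r):=\ul\psi^{-1}(2\alpha r^2)$.
\end{proof}

\subsection{Case with bounded nonlinearities}

We now specialize to the setting of~\cite{Sc19}. The following assumption restates Conditions~3.1 and~4.1 of that paper.

\begin{cond} \label{c:schmid}
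$X$ is reflexive, $g$ and $c$ vanish, and $f$ is Lipschitz on bounded subsets of $\R^+_0\times X$.
\begin{itemize}
\item[(i)] In the case~\eqref{eq:distr}, $\cB(t)$ and $\cC(t)$ are bounded and $\cB$ is locally Lipschitz. We put $A(t):=\cA(t)$ and $\cR(t):=0$.
\item[(ii)] In the case~\eqref{eq:bdry}, $D(\cA(t))=D(\cB(t))\subset D(\cC(t))$, and $\cB(t)$ has a right inverse $\cR(t)$ such that $\cR$, $\dot\cR$, $\cA\cR$ are locally Lipschitz with values in $L(U,X)$. We put $A(t):=\cA(t)|_{\ker\cB(t)}$.
\item[(iii)] $A(t)=A_0(t)M(t)$, where $A_0$ has a constant domain and is strongly $C^1$ on it, $M(t)\in L(X)$ is bijective and strongly $C^2$, and $MA_0$ is a locally Kato-stable family of generators.
\end{itemize}
\end{cond}

Under this condition, Lemmas~2.3, 2.4, 3.2 and~4.2 of~\cite{Sc19} and their proofs provide three facts.
\begin{itemize}
\item There is an evolution system $T$ such that $T(\cdot,s)x_s$ is a $C^1$-solution of $\dot x=A(t)x$ for $x_s\in D(A(s))$.
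\item If $z\in C^1([s,t],X)$, $z(\tau)\in D(A(\tau))$ for all $\tau$, and $\dot z-Az$ is continuous, then
\begin{align} \label{eq:duhamel}
z(t)=T(t,s)z(s)+\int_s^tT(t,\tau)\big(\dot z(\tau)-A(\tau)z(\tau)\big)\d\tau.
\end{align}
\item For $u\in C_c^2(\R^+_0,U)$ and $x_s\in\cR(s)u(s)+D(A(s))$, the system with $h=0$ has a unique maximal $C^1$-solution, which is global if it is bounded.
\end{itemize}
We call the latter solutions \emph{regular}. Their data $(x_s,u)$ are dense in $X\times L^2_{\mathrm{loc}}$. The third fact also applies to $f(t,x)=k(t)$ with a Lipschitz function $k$, and the resulting \emph{regular linear solutions} are global by~\eqref{eq:duhamel}, applied to $x-\cR u$. Therefore Condition~\ref{c:lin}(i) and~(ii) hold as soon as the regular linear solutions, together with their outputs, belong to the spaces $\cS(J)$.

\begin{cor} \label{cor:schmid}
Suppose Condition~\ref{c:schmid} holds, $V$ satisfies~\eqref{eq:equiv}, and $\alpha,\beta>0$. Assume one of the following.
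\begin{itemize}
\item[(a)] $V$ is $C^1$ and its derivative is bounded on bounded sets. Every regular solution has a measurable output and satisfies $\frac{\d}{\d t}V(t,x(t))\le\alpha\norm{u(t)}^2-\beta\norm{y(t)}^2$ at all times of its existence.
\item[(b)] There are strongly continuous families $E_1$, $E_2$, $E_3$ of bounded operators, with $E_1$ strongly $C^1$, such that
\[
\cC(t)x=E_1(t)\cL(t)(x,v)+E_2(t)x+E_3(t)v \qquad ((x,v)\in D(t)).
\]
Every regular solution satisfies~\eqref{eq:diss} at all times of its existence.
\end{itemize}
Then the system is Lipschitz well-posed (with $Z=X$) and uniformly globally stable. Every generalized solution with $h=0$ is a limit of regular solutions.
\end{cor}

Part~(a) contains Theorems~3.7 and~4.7 of~\cite{Sc19}. In part~(b), $V$ need not even be continuous.

\begin{proof}
We take $Z=X$ and any $q>2$. Condition~\ref{c:lin}(iii) is then trivial, and Condition~\ref{c:nonlin} holds with $\theta=1$. In both cases the regular solutions satisfy~\eqref{eq:diss}, so they are global and obey~\eqref{eq:UGS}. Since their data are dense, it suffices to prove Lipschitz well-posedness.
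\smallskip

(a) Evaluating the differential inequality at the initial time gives~\eqref{eq:dini}, so Condition~\ref{c:passive} holds. To apply Theorem~\ref{thm:passive}, it remains to show that a regular linear solution $x$ on $J$, with input $v$ and forcing $k$, has its output in $L^2(J,Y)$.

Divide $J$ into intervals $I=[r,r+\delta]$ with $\delta=2^{-n}|J|$. On each $I$ let $\tilde x$ be the regular solution of the semilinear system with initial state $x(r)$ and input $v$. These solutions are bounded uniformly in $r$ and $n$. The difference $z:=x-\tilde x$ satisfies $z(r)=0$ and $\dot z=Az+k-f(\cdot,\tilde x)$, so $\norm{z}\le C\delta$ by~\eqref{eq:duhamel}. Applying~\eqref{eq:dini} at $(z(t)/\delta,0)$, we find
\[
\beta\delta^{-2}\norm{\cC(t)z(t)}^2 \le -\frac{\d}{\d t}V\big(t,z(t)/\delta\big)+C'/\delta \qquad (t\in I),
\]
with $C$, $C'$ independent of $r$ and $n$. The right-hand side is continuous, and its integral over $I$ is at most $C'$ because $V(r,0)=0$. Let $y_n\in L^2(J,Y)$ be pieced together from the outputs of the solutions $\tilde x$. We have shown that $\norm{\cC(\cdot)x-y_n}^2$ has a measurable majorant with integral $O(2^{-n})$. Hence $y_n\to\cC(\cdot)x$ almost everywhere, and $\cC(\cdot)x\in L^2(J,Y)$.
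\smallskip

(b) The outputs of regular solutions and of regular linear solutions are now continuous. So Conditions~\ref{c:lin} and~\ref{c:exact}(i) hold, and by Theorem~\ref{thm:char} it remains to prove closability on a given interval $J$. Let $s:=\min J$ and $\tilde A:=MA_0$. For large $n$ put
\[
\tilde P_n:=n(n-\tilde A)^{-1}, \qquad P_n:=n(n-A)^{-1}=M^{-1}\tilde P_nM.
\]
These families are strongly $C^1$ on $J$. By Kato stability they are uniformly bounded and tend strongly to the identity. For a fixed large $n_0$ we have
\[
\frac{\d}{\d t}\tilde P_n=\tilde P_n\,\Big[\frac{\d\tilde A}{\d t}\,(n_0-\tilde A)^{-1}\Big]\,\Big[(n_0-\tilde A)(n-\tilde A)^{-1}\Big].
\]
Both brackets are uniformly bounded, and the second tends strongly to $0$. Hence $\dot P_n$ is uniformly bounded and tends strongly to $\frac{\d}{\d t}(M^{-1}M)=0$.

On $D(t)$ we have $P_n\cL(x,v)=AP_nx+B_nv$, where $B_n=P_n\cB$ in the case~\eqref{eq:distr} and $B_n=P_n\cA\cR-AP_n\cR$ in the case~\eqref{eq:bdry}. For fixed $n$, the family $B_n$ is bounded in $L(U,X)$. Along a trajectory we thus have, almost everywhere,
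\[
\frac{\d}{\d t}(P_nx)-AP_nx=\dot P_nx+B_nv+P_nk,
\]
and the left-hand side is continuous. Let now $(x,y)$ be a limit of trajectories $(x_j,y_j)$ whose data $(x_j(s),v_j,k_j)$ tend to $0$. By~\eqref{eq:duhamel},
\[
P_n(t)x(t)=\int_s^tT(t,\tau)\dot P_n(\tau)x(\tau)\d\tau \qquad (t\in J),
\]
and letting $n\to\infty$ gives $x=0$. Finally, $y_j=E_1(\dot x_j-k_j)+E_2x_j+E_3v_j$ tends to $0$ in the sense of distributions. Therefore $y=0$.
\end{proof}

\subsection{Sharpness of the exponents}

The next two systems are autonomous and act on Hilbert spaces. They satisfy Conditions~\ref{c:lin}, \ref{c:nonlin} and~\ref{c:passive} with $V(x)=\norm{x}^2$. They also satisfy Condition~\ref{c:bound}, whose derivation from Condition~\ref{c:passive} did not use~\eqref{eq:exponents}. Neither is well-posed.

\begin{ex}[$q=2$, $\theta=1$] \label{ex:q=2}
Let $X:=L^2(0,1)\times\R$, $U=Y:=\R$ and
\[
P(\xi):=\sup_{n\in\N}\Big|\int_0^1\frac{\sin n\zeta}{\zeta}\,\xi(\zeta)\d\zeta\Big| \qquad (\xi\in L^2(0,1)).
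\]
Since $P$ is lower semicontinuous, $Z:=\{(\xi,z)\in X:P(\xi)<\infty\}$ is a Banach space with the norm $\norm{(\xi,z)}+P(\xi)$. The boundedness of the sine integral and the estimate $|\xi(\zeta)-\xi(0)|\le\zeta^{1/2}\norm{\xi'}$ show that $H^1(0,1)\times\R\hookrightarrow Z$. Consider the system
\[
\partial_t\xi=-\partial_\zeta\xi, \qquad \dot z=-\min\{1,P(\xi)\}\,z, \qquad u=\xi(t,0), \qquad y=\xi(t,1),
\]
with $D(\cA)=H^1(0,1)\times\R$. Condition~\ref{c:nonlin} holds with $\theta=1$, and Condition~\ref{c:passive} holds with $\alpha=\beta=1$. Smooth compatible data give solutions of the linear part in $C(J,H^1\times\R)$, so Condition~\ref{c:lin}(i) and~(ii) hold. The free evolution is the right shift in the first component. It satisfies
\[
P(\xi(t))\le\int_0^1\frac{|\xi_0(\zeta)|}{\zeta+t}\d\zeta,
\]
and Hilbert's inequality yields~\eqref{eq:strichartz} with $q=2$.

On $J=[0,1]$ and for $n\ge2$ we have the classical solutions with $h=0$ and states
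\[
\xi_n(t,\zeta):=\frac{\cos n(t-\zeta)}{\sqrt{\log n}}, \qquad z_n(t):=\exp\Big(-\int_0^t\min\{1,P(\xi_n(\tau))\}\d\tau\Big).
\]
Their initial states tend to $(0,1)$ and their inputs tend uniformly to $0$. The limit datum has the constant classical solution $(\xi,z)=(0,1)$. However,
\[
\int_0^1\frac{\sin n\zeta}{\zeta}\cos n(t-\zeta)\d\zeta=\tfrac12\sin(nt)\log n+O(1)
\]
uniformly in $t$. So the set of $t\in J$ with $P(\xi_n(t))<1$ has measure tending to $0$, and $z_n(t)\to\e^{-t}$ uniformly. Continuous dependence thus fails even in $C(J,X)$.~$\blacktriangleleft$
\end{ex}

\begin{ex}[$q=\theta=5$] \label{ex:critical}
Here the classical pseudoconformal blow-up~\cite{Ca03} provides a counterexample. Let $X:=L^2(\R,\mathbb{C})$, $Z:=L^2\cap L^{10}$ and $U=Y:=\{0\}$, and consider
\[
\partial_tx=\ii\partial_\zeta^2x+\ii|x|^4x, \qquad D(\cA)=H^2(\R).
\]
Condition~\ref{c:lin} holds with $q=5$ by the Strichartz estimate in $L^5(\R,L^{10})$, see~\cite{Ca03}. Condition~\ref{c:nonlin} holds with $\theta=5$ by H\"older's inequality, and the left-hand side of~\eqref{eq:dini} vanishes. With $Q(\zeta):=3^{1/4}(\cosh2\zeta)^{-1/2}$, the function
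\[
x(t,\zeta):=(1-t)^{-1/2}\exp\Big(\ii\,\frac{4-\zeta^2}{4(1-t)}\Big)\,Q\Big(\frac{\zeta}{1-t}\Big)
\]
is a classical solution on $[0,t_1]$ for every $t_1<1$. It has constant nonzero norm and tends weakly to $0$ as $t\uparrow1$. If the system were well-posed, it would extend continuously to $[0,1]$, which is impossible.~$\blacktriangleleft$
\end{ex}

\section{Some applications} \label{sect:appl}

In the following applications $U=Y$ is a Hilbert space and $V$ is continuously differentiable. We write $\dot V$ for the left-hand side of~\eqref{eq:dini} and verify
\begin{align} \label{eq:impedance}
\dot V\le\Re\scprd{u,y}-\varsigma\norm{y}^2
\end{align}
for some $\varsigma>0$. This gives~\eqref{eq:dini} with $\alpha=1/(2\varsigma)$ and $\beta=\varsigma/2$.

\subsection{Case with a nonlinear input operator}

\subsubsection{Setting: open-loop system and controller}

As the open-loop system we take any non-autonomous linear port-Hamiltonian system
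\[
\partial_t\ul x=\sum_{l=0}^NP_l\,\partial_\zeta^l\big(\mathcal{H}(t)\ul x\big)
\]
that satisfies the assumptions of Section~5.2.1 of~\cite{Sc19}. In particular, $\mathcal{H}$ is uniformly bounded, uniformly positive, strongly $C^2$ and decreasing in time, and the boundary input $\ul u$ and output $\ul y$ are impedance-passive. The controller has the state $\xi=(\xi_1,\xi_2)\in\R^m\times\R^m$ and the equations
\begin{gather*}
\dot\xi_1=\nabla_2H(\xi), \qquad \dot\xi_2=-\nabla_1H(\xi)-R_c(t,\nabla_2H(\xi))+B_cu_c,\\
y_c=B_c^\top\nabla_2H(\xi)+S_cu_c,
\end{gather*}
with matrices $B_c$ and $S_c>0$. The energy $H$ is positive definite and radially unbounded, and $\nabla H$ is locally Lipschitz. The damping $R_c(t,\eta)$ is measurable in $t$ and Lipschitz in $\eta$, uniformly on bounded sets of $(t,\eta)$. It satisfies $R_c(t,0)=0$ and $\eta^\top R_c(t,\eta)\ge0$. In~\cite{Sc19}, $H$ is a potential plus a quadratic kinetic energy, which makes $y_c$ linear.

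\subsubsection{Closed-loop system}

We close the loop by $u_c=\ul y=y$ and $\ul u=u-y_c$.

\begin{cor}
Under these assumptions, the closed-loop system is Lipschitz well-posed and uniformly globally stable.
\end{cor}

\begin{proof}
As the linear part we take the closed-loop system with $H(\xi)=|\xi|^2/2$ and $R_c=0$. By the proof of Corollary~5.3 of~\cite{Sc19}, it satisfies the hypotheses of Corollary~\ref{cor:schmid}(a). Hence it satisfies Condition~\ref{c:lin} with $Z=X$ and any $q>2$. The remaining terms are $c=0$ and
\[
f=\big(0,\ \nabla_2H-\xi_2,\ \xi_1-\nabla_1H-R_c(t,\nabla_2H)\big), \qquad g=B_c^\top(\nabla_2H-\xi_2).
\]
They satisfy Condition~\ref{c:nonlin} with $\theta=1$. The function $V:=\frac12\scprd{\mathcal{H}(t)\ul x,\ul x}+H(\xi)$ is Lipschitz on bounded sets and norm-equivalent, and
\[
\dot V\le\ul u^\top y+(B_c^\top\nabla_2H)^\top y=u^\top y-y^\top S_cy.
\]
So~\eqref{eq:impedance} holds, and Theorem~\ref{thm:passive} applies.
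\end{proof}

\subsection{Case with unbounded nonlinearities}

\begin{ex}
Consider an Euler--Bernoulli beam on $(0,l)$, normalized to $l=\pi/2$, with a time-dependent rigidity and a quadratic drag that depends on the displacement:
\[
\partial_t^2w+\lambda(t)\,\partial_\zeta^4w+\Gamma(t,\zeta,w)\,|\partial_tw|\,\partial_tw=0.
\]
The left end is hinged. The right end is guided and carries a damper, a cubic spring and the control force:
\begin{gather*}
w(t,0)=\partial_\zeta^2w(t,0)=\partial_\zeta w(t,l)=0, \qquad y=\partial_tw(t,l),\\
u=-\lambda(t)\,\partial_\zeta^3w(t,l)+\varsigma\,\partial_tw(t,l)+a\,w(t,l)^3.
\end{gather*}
We assume that $\varsigma>0$, $a\ge0$, and that $\lambda\in C^2$ is decreasing with a positive lower bound. The coefficient $\Gamma\ge0$ is measurable, and on bounded sets of $(t,\zeta,w)$ it is bounded and uniformly Lipschitz in $w$. We claim that the system is Lipschitz well-posed and uniformly globally stable for the state $x=(\partial_tw,\partial_\zeta^2w)\in X:=L^2(0,l)^2$, with $Z:=L^4(0,l)^2$ and $q=4$. The drag does not map $X$ to itself in general, so the theorems of~\cite{Sc19} do not apply.
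\smallskip

We begin with the linear part. Its operators are $\cA_0M(t)$, $\cB_0M(t)$, $\cC_0M(t)$, where $M(t):=\operatorname{diag}(1,\lambda(t))$ and
\[
\cA_0x:=(-x_2'',x_1''), \qquad \cB_0x:=-x_2'(l)+\varsigma x_1(l), \qquad \cC_0x:=x_1(l)
\]
on $\{x\in H^2(0,l)^2:x_1(0)=x_2(0)=x_1'(l)=0\}$. Integration by parts gives
\begin{align} \label{eq:beam-energy}
\scprd{\cA_0x,x}=(\cB_0x-\varsigma\,\cC_0x)\,\cC_0x.
\end{align}
So $A_0:=\cA_0|_{\ker\cB_0}$ is dissipative. It is boundedly invertible by direct integration, and therefore generates a contraction semigroup. A right inverse of $\cB_0$ is $v\mapsto(0,-\zeta v)$. Since $M(t)$ is symmetric and uniformly positive, Lemma~2.2 of~\cite{Sc19} shows that $MA_0$ is locally Kato-stable, and the linear part satisfies Condition~\ref{c:schmid}. By the equation, its regular linear solutions are continuous in $H^2(0,l)^2$. This gives Condition~\ref{c:lin}(i) and~(ii).
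\smallskip

We next prove~\eqref{eq:strichartz}. Let $x=T(\cdot,s_0)x_{s_0}$ on $J=[s_0,t_0]$ with $x_{s_0}\in D(A(s_0))$. By~\eqref{eq:beam-energy} and $\dot\lambda\le0$,
\[
\norm{x}_{J,\infty}+\norm{y}_{J,2}\le C\norm{x_{s_0}}.
\]
The functions $e_n:=\sqrt{2/l}\,\sin n\zeta$ with odd $n\ge1$ form an orthonormal basis of $L^2(0,l)$. The coefficients $z_n$ of $z:=x_1+\ii\sqrt\lambda\,x_2$ satisfy
\[
\dot z_n=-\ii n^2\sqrt\lambda\,z_n-\varsigma e_n(l)\,y+\ii\,\frac{\dot\lambda}{2\sqrt\lambda}\scprd{x_2,e_n}.
\]
Put $\tau(t):=\int_0^t\sqrt{\lambda(r)}\d r$ and $T_0(t,s)e_n:=\e^{-\ii n^2(\tau(t)-\tau(s))}e_n$. We use Zygmund's inequality~\cite{Zy74}, \cite{Bo93},
\[
\Big\|\sum_{n\in\mathbb{Z}}a_n\e^{\ii(n\zeta-n^2\tau)}\Big\|_{L^4([0,2\pi]^2)}\le C\norm{(a_n)}_{\ell^2},
\]
which holds because $(n+m,n^2+m^2)$ determines $\{n,m\}$. It shows that $T_0$ satisfies~\eqref{eq:strichartz} for $L^4(0,l)$ and $q=4$. Bessel's inequality for the functions $\e^{\ii n^2\tau}$ gives
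\[
\norm{z(t)-T_0(t,s)z(s)}^2\le C\int_s^t\big(|y(r)|^2+\norm{x(r)}^2\big)\d r \qquad ([s,t]\subset J),
\]
where $C$ depends on $t_0$ but not on $s_0$, $s$, $t$. Lemma~\ref{lm:dyadic} with $b=0$ now yields $\norm{z}_{L^4(J,L^4)}\le C\norm{x_{s_0}}$, which proves~\eqref{eq:strichartz}.
\smallskip

Finally, the displacement $w(\zeta)=-\int_0^l\min\{\zeta,r\}\,x_2(r)\d r$ depends boundedly on $x\in X$ as an element of $C[0,l]$. By H\"older's inequality, the nonlinearities
\[
f(t,x)=\big(-\Gamma(t,\cdot,w)|x_1|x_1,\ 0\big), \qquad g(t,x)=a\,w(l)^3, \qquad c=0
\]
satisfy Condition~\ref{c:nonlin} with $\theta=2$. The function $V:=\frac12\scprd{M(t)x,x}+\frac a4w(l)^4$ is Lipschitz on bounded sets and norm-equivalent. It satisfies~\eqref{eq:impedance} by~\eqref{eq:beam-energy}, $\dot\lambda\le0$ and $\Gamma\ge0$. The claim follows from Theorem~\ref{thm:passive}.~$\blacktriangleleft$
\end{ex}

\begin{ex}
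In the last example the input nonlinearity is unbounded as well. Consider on the half-line $\zeta>0$ the system
\begin{gather*}
\partial_tx=\ii\partial_\zeta^2x+\ii a_1(t,\zeta)|x|^{p-1}x, \qquad y=x(t,0),\\
u=-\ii\partial_\zeta x(t,0)+\varsigma y+\ii a_2(t)|y|^{m-1}y,
\end{gather*}
where $\varsigma>0$, $1\le p<5$, $1\le m<2$, and $a_1$, $a_2$ are real, bounded and measurable. We take $X:=L^2(\R^+_0,\mathbb{C})$, $Z:=X\cap C_0(\R^+_0)$, $q=4$ and $D(\cA)=H^2$, where $C_0$ denotes the continuous functions vanishing at infinity. Condition~\ref{c:nonlin} holds with $\theta=\max\{p-1,2m\}<4$. Integration by parts gives~\eqref{eq:impedance} for $V=\frac12\norm{x}^2$.

The operator $A$ is dissipative, so $\cB$ does not vanish on the decaying exponential that solves $\ii x''=x$. This exponential provides a right inverse of $\cB$. Adding a multiple of it to a solution on the whole line also shows that $1-A$ is onto. Thus the linear part satisfies Condition~\ref{c:schmid}. Its regular linear solutions are continuous in $H^2$, which gives Condition~\ref{c:lin}(i) and~(ii).

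The even extension $\tilde x$ of a free solution starting in $D(A)$ satisfies $\partial_t\tilde x=\ii\partial_\zeta^2\tilde x-2\varsigma y\,\delta_0$ on $\R$, and the $L^2$-norm of $y$ is bounded by a multiple of the initial norm. The group $\e^{\ii t\partial_\zeta^2}$ maps $L^2(\R)$ boundedly to $L^4(\R,C_0(\R))$, see~\cite{Ca03}. By duality,
\[
\big\|\tilde x(t)-\e^{\ii(t-s)\partial_\zeta^2}\tilde x(s)\big\|\le C\norm{y}_{[s,t],4/3}\le C\,t_0^{1/4}\norm{y}_{[s,t],2} \qquad (s\le t\le t_0).
\]
Lemma~\ref{lm:dyadic} with $b=0$ gives~\eqref{eq:strichartz}. By Theorem~\ref{thm:passive}, the system is Lipschitz well-posed and uniformly globally stable.~$\blacktriangleleft$
\end{ex}

\end{document}
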